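# Distributed regression with subquadratic consensus: the trade-off between rounds and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $S$ agents, each holding one noisy sample of an unknown function, that estimate $E$ expansion coefficients by computing network-wide averages. Centralized accuracy is obtained by averaging an $E\times E$ Gram matrix, and we ask what can be achieved with less. We allow $R$ adaptive rounds of arbitrary nonlinear messages, of which only the sum is revealed. For the linear kernel with inputs uniform on a sphere, noise variance $\sigma^2\le1$ and $S\ge 8RE$, we prove that the minimax risk is of order $\sigma^2E/S+(E/S)^R$, up to a factor polynomial in $R\log S$ per round. This holds whenever the total number of bits in the sums lies between $E$ and $E^2$, with margins polynomial in $R\log S$. Thus, in this scenario, no compression of the Gram matrix substantially improves on repeated averaging of residuals. When the network size and the signal-to-noise ratio are fixed powers of $E$, the result gives the exact number of rounds needed to attain the centralized rate. The lower bound holds even if the agents know $S$ and the input distribution. Its proof combines the commutativity of summation, a smoothing estimate for the Radon transform and an entropy power inequality.

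*Key words:* distributed learning, consensus, kernel regression, secure aggregation, minimax lower bounds, round complexity

## 1 Introduction

Average consensus lets a network agree on an estimate without a fusion center and without routing individual measurements [3]. Its cost is governed by the size of the averaged quantity and by the number of averages computed in sequence. The design of a consensus-based estimator is therefore a choice of what to average, and how many times.

### 1.1 Literature review

Varagnolo, Pillonetto and Schenato [1] proposed two consensus-based approximations of a Regularization Network, both built on $E$ kernel eigenfunctions. The first, $b_r$, averages the empirical Gram matrix and costs $O(E^2)$ numbers. The second, $b_d$, replaces that matrix with its known expectation and costs $O(E)$ numbers. Its error does not vanish with the measurement noise. In [2] the same authors ask how much information a network must exchange to reach a given accuracy, and derive error bounds for these two estimators. Their analysis leaves open whether a different quantity of size well below $E^2$ could give the accuracy of $b_r$.

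Most lower bounds in distributed estimation restrict the length of messages that are received individually [4,5]. Quadratic thresholds are known for one-round optimization by machines that hold whole quadratic functions [6], and for streaming linear prediction [7]. The multi-round bounds of [6], and the optimality results for first-order methods in [8], restrict the form of the algorithm. Protocols that reveal only a sum have been studied under the name of secure aggregation, with lower bounds for private mean estimation [9] and frequency estimation [10].

The closest techniques come from memory-bounded learning [11,12]. In particular, [13] shows that noiseless Gaussian regression with $O(E^2)$ bits of memory needs $\Omega(E\log(1/\varepsilon))$ samples for accuracy $\varepsilon$. Applied to one consensus round, this excludes only errors that are exponentially small in $S/E$.

### 1.2 Contribution

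We determine the accuracy attainable from $R$ sums of subquadratic total size, for the linear kernel on the sphere. Up to a factor polynomial in $R\log S$, each round can reduce the squared error by $E/S$ and no more. The precise range of parameters is given in Theorem 4 and Corollary 5. The messages may depend arbitrarily on an agent's identity, its measurement and all earlier sums. Measurements may be reused in every round.

Message length and memory alone cannot explain this bound. A single message can describe an agent's entire data set. Moreover, in the noiseless case, a vector passed from agent to agent and updated by Kaczmarz projections [14] reaches mean squared error $(1-1/E)^S$. Our proof instead uses the fact that the terms of a sum can be reordered.

The main new step is a replacement argument. A few agents are given fictitious measurements, and their contribution masks a small perturbation of all the others. This lets us split the network recursively into two halves with independent parameters, whose uncertainties are recombined by an entropy power inequality.

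Several ingredients are borrowed:

- Exchanging one summand at a time is Lindeberg's method.
- The use of moments of order proportional to the dimension, to pay for $2^B$ possible messages, comes from the memory-bounded learning literature [11,12,13].
- Our smoothing estimate is a Gaussian variant of the Radon transform bounds in [15], derived here from Beckner's inequality [16].
- The entropy power inequality is that of Bobkov and Chistyakov [17].
- The matching algorithm is ordinary minibatch gradient descent.

Section 2 describes the scenario and the algorithm. Section 3 states the main results, and Section 4 presents the steps of the lower bound. Conclusions are drawn in Section 5. All proofs are in the Appendix.

## 2 Consensus-based regression

### 2.1 Measurement model

Agent $i$ holds the pair $(x_i,y_i)$, where

$$y_i=f_\mu(x_i)+\nu_i,\qquad i=1,\dots,S. \tag{1}$$

The inputs $x_i\sim\mu$ and the noises $\nu_i\sim\mathcal N(0,\sigma^2)$ are all independent. The vector $\phi=[\phi_1,\dots,\phi_E]^T$ collects known eigenfunctions, orthonormal in $\mathcal L^2(\mu)$. The goal is to estimate $b:=\int f_\mu\phi\,d\mu$. We write $f^\perp:=f_\mu-\phi^Tb$.

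In the **spherical scenario**, $\mu$ is uniform on the sphere of radius $\sqrt E$ in $\mathbb R^E$ and the kernel is linear, so that

$$\phi(x)=x,\qquad f_\mu(x)=x^Tb,\qquad \|b\|\le1. \tag{2}$$

### 2.2 Summation protocols

**Definition 1** *An $(R,B)$-protocol uses finite abelian groups $G_1,\dots,G_R$ with $\prod_r|G_r|\le2^B$, and a random seed $\omega$ that is independent of the data and known to all agents. In round $r$, all agents learn*

$$T_r=\sum_{i=1}^S g_{r,i}(\omega,T_1,\dots,T_{r-1};x_i,y_i)\in G_r. \tag{3}$$

*The estimate is $\hat b=\hat b(\omega,T_1,\dots,T_R)$. The maps $g_{r,i}$ and $\hat b$ are arbitrary measurable functions, and may depend on $S$, $\mu$ and $\sigma$.*

A round is one complete run of consensus. As in [1], the estimator uses the agreed values and not the transients of the consensus algorithm. Fixed-point averages are covered by taking $G_r=\mathbb Z_M^D$ with $M$ large enough to avoid overflow.

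**Remark 2** *Noisy analog consensus is also covered. Suppose that $D$ real entries in $[-1,1]$ are averaged in total, and that each agreed value carries independent $\mathcal N(0,\varsigma^2)$ noise, with $0<\varsigma\le1$. Round the entries to a grid of step $\varsigma/(10\sqrt D)$ and draw the noise from the seed. This gives a protocol with $B=O(D\log(SD/\varsigma))$. By the chain rule for relative entropy and Pinsker's inequality, the two noisy transcripts are within $1/40$ in total variation.*

### 2.3 An iterated estimator

The following algorithm repeatedly applies the unregularized version of $b_d$ to the residuals.

**Algorithm 1** Iterated residual averaging

1. (off-line) Choose disjoint groups of agents, of sizes $n_r=\lfloor S/(2R)\rfloor$ for $r<R$ and $n_R=\lfloor S/2\rfloor$. Set $\hat b^{(0)}=0$. Repeat steps 2–4 for $r=1,\dots,R$.
2. (local) Each agent in group $r$ computes $S^R\phi(x_i)\big(y_i-\phi(x_i)^T\hat b^{(r-1)}\big)$. It rounds each entry to an adjacent integer, independently and without bias. The other agents contribute zero.
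3. (distributed) Compute the sum $T_r$ modulo $2S^{2R+2}+1$, with entries represented in $[-S^{2R+2},S^{2R+2}]$.
4. (local) Let $\hat b^{(r)}$ be the projection of $\hat b^{(r-1)}+T_r/(n_rS^R)$ onto the unit ball.

**Proposition 3** *Assume that $\|\phi(x)\|^2\le\chi E$ for all $x$, $\|f_\mu\|_\mu\le1$, $\sigma\le1$ and $S\ge8\chi RE$. Then Algorithm 1 uses at most $5R^2E\log_2S$ bits, and*

$$\mathbb E\|\hat b^{(R)}-b\|^2\le\frac{6\chi E}{S}\left(\sigma^2+\|f^\perp\|_\mu^2\right)+2\left(\frac{4\chi RE}{S}\right)^R. \tag{4}$$

*The same bound is attained in a single round with $O(R^2E^2\log S)$ bits.*

## 3 Characterization of the achievable accuracy

### 3.1 A lower bound for all summation protocols

Our main result shows that the last term of (4) is essentially unavoidable.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $R\ge1$, $S\ge2$ and $m:=C_0R\log S$, and assume*

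$$m^2\le E\le S,\qquad B\le E^2/m^2. \tag{5}$$

*In the spherical scenario, for every $\sigma\ge0$ and every $(R,B)$-protocol, there is a vector $b$ with $\|b\|\le1$ such that*

$$\mathbb P\left[\|\hat b-b\|^2\ge10^{-4}\left(\frac{E}{2m^5S}\right)^R\right]\ge1-2e^{-E/(2m)}. \tag{6}$$

### 3.2 Distributed versus centralized estimation

In the spherical scenario, let $\mathcal R(R,B)$ be the infimum of $\sup_{\|b\|\le1}\mathbb E\|\hat b-b\|^2$ over all $(R,B)$-protocols.

**Corollary 5** *Let $m$ be as in Theorem 4. If $\sigma\le1$, $S\ge8RE$ and $5R^2E\log_2S\le B\le E^2/m^2$, then*

$$c\left[\frac{\sigma^2E}{S}+\left(\frac{E}{2m^5S}\right)^R\right]\le\mathcal R(R,B)\le\frac{6\sigma^2E}{S}+2\left(\frac{4RE}{S}\right)^R, \tag{7}$$

*where $c>0$ is an absolute constant.*

The term $\sigma^2E/S$ is the centralized rate. For polynomial scalings, the logarithmic gap in (7) does not affect the number of rounds.

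**Corollary 6** *Fix $s,a>0$, $1<\beta<2$ and $R\ge1$. Let $S=\lceil E^{1+s}\rceil$, $\sigma^2=E^{-a}$ and $B=E^\beta$. As $E\to\infty$,*

$$\mathcal R(R,B)=E^{-\min\{a+s,\;Rs\}+o(1)}. \tag{8}$$

*Moreover, $\mathcal R(R,B)=O(\sigma^2E/S)$ if and only if $R\ge1+a/s$.*

### 3.3 Complexity analysis

Table 1 summarizes the trade-off in the regime of Corollary 6.

| *total bits in the sums* | *rounds needed for the centralized rate* |
|---|---|
| $E^\beta$, for any fixed $1<\beta<2$ | $1+\lceil a/s\rceil$ |
| $CE^2\log E$, with $C=C(a,s)$ large | $1$ |

Table 1. Minimum number of consensus rounds in the spherical scenario.

For example, let $S=E^2$ and $\sigma^2=E^{-5/2}$, so that the centralized rate is $E^{-7/2}$. The optimal risks after one, two and three rounds are $E^{-1+o(1)}$, $E^{-2+o(1)}$ and $E^{-3+o(1)}$. Four rounds are needed, whether the budget is $E^{1.01}$ or $E^{1.99}$ bits.

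**Remark 7** *Theorem 4 rules out a substantially better method that works for all kernels, but particular kernels can be easier. For instance, the Gram matrix of the first $E$ trigonometric functions is determined by $O(E)$ averages.*

## 4 Structure of the lower bound

### 4.1 Experiments

It suffices to study noiseless measurements with inputs $x_i\sim\mathcal N(0,I_E)$. The reduction is given in the proof of Theorem 4. Throughout this section we assume (5) and take $C_0$ large, so that in particular $m\ge16$. Set

$$\kappa:=E/m^2\ge1,\qquad L:=\lceil\log_2(m^3S/\kappa)\rceil,\qquad\rho:=2^{-L/2}. \tag{9}$$

Let $\Gamma$ denote both the law $\mathcal N(0,I_E/E)$ and its density. Let $\xi,\tilde\xi,\xi_0,\xi_1,\dots$ have law $\Gamma$ and be independent of each other, of the inputs and of the seed. Define

$$Y_r:=\sum_{j=0}^{r-1}\rho^j\xi_j,\qquad Y_0:=0.$$

An **experiment** of order $r\ge0$ and scale $\tau>0$ consists of an $(r,B)$-protocol, a set $I$ of *active* agents, and a level $j_i\in\{0,\dots,r\}$ for each $i\notin I$. The protocol is run on

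$$y_i=x_i^T(Y_r+\tau\xi)\quad(i\in I),\qquad y_i=x_i^TY_{j_i}\quad(i\notin I). \tag{10}$$

With $T:=(T_1,\dots,T_r)$, the **view** of the experiment is

$$V:=\big(\omega,\ \xi_0,\dots,\xi_{r-1},\ (x_i)_{i\notin I},\ T\big).$$

Define

$$\delta_r:=\sup\mathbb P[\xi\in\Omega(V)]. \tag{11}$$

The supremum is over all experiments of order $r$ and scale $\rho^r$, and all jointly measurable families of sets with $\Gamma(\Omega(v))\le e^{-3E}$ for every $v$. A small $\delta_r$ means that $r$ rounds cannot locate the component of the parameter at scale $\rho^r$. When $r=0$ the view is independent of $\xi$, so $\delta_0\le e^{-3E}$.

### 4.2 Replacement of the measurements

Let

$$w(y):=\left(1+\frac{\cosh(y/m)}{mS}\right)^{-1},\qquad\bar w:=\int_{\mathbb R}w(y)\,dy. \tag{12}$$

Introduce further independent variables $\zeta_i$ with density $w/\bar w$, and independent uniform signs $\epsilon_i$.

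Consider an experiment of order $r\ge1$ and a set $J\subseteq I$. We write $\mathbb P_J$ for the law obtained by running the same protocol with the active measurements replaced by

$$y_i=x_i^TY_{r-1}+\rho^{r-1}\zeta_i\qquad(i\in J), \tag{13}$$

$$y_i=x_i^T\big(Y_r+\tau\xi+\epsilon_i\tau\tilde\xi\big)\qquad(i\in I\setminus J). \tag{14}$$

The definition of $V$ is unchanged. The agents in $J$ act as masks, while the other active agents are split into two random groups. Set

$$\eta_r:=e^{42\kappa}\left(e^{-m\kappa}+\delta_{r-1}^{\,1-1/m}\right). \tag{15}$$

**Proposition 8** *Consider an experiment of order $r\ge1$, with $n=|I|$ active agents and scale $\tau=\theta\rho^{r-1}$, where $0<\theta\le1$. For every event $\mathcal F$ determined by $(V,\xi)$,*

$$\mathbb P[\mathcal F]\le e^{8\kappa}m^{3n}\,\mathbb P_I[\mathcal F]+(1+m^3)^n\eta_r, \tag{16}$$

$$\mathbb P[\mathcal F]\le e^{8\kappa}\sum_{J\subseteq I}(m^3\theta^2)^{|J|}\,\mathbb P_J[\mathcal F]+(1+m^3\theta^2)^n\eta_r. \tag{17}$$

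The factor $e^{8\kappa}$, which accounts for the bit budget, is paid once for the whole network.

### 4.3 Recursive splitting

We apply (17) at $L$ successive scales. Each application halves the expected number of active agents and multiplies the scale by $\sqrt2$. At the last scale, (16) removes the dependence of the view on $\xi$. This gives a recursion over the rounds.

**Proposition 9** *For $1\le r\le R$,*

$$\delta_r\le e^{-m\kappa}+e^{11(L+1)\kappa}\,\eta_r. \tag{18}$$

## 5 Conclusions

We have characterized the accuracy of consensus-based regression with subquadratic sums for the linear kernel on the sphere, up to a factor polynomial in $R\log S$ per round. In this scenario, the linear and quadratic costs identified in [1] are the two relevant operating points. Intermediate budgets give the same risk exponent as a nearly linear one, and further accuracy requires further rounds.

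Open questions include removing the logarithmic gaps and identifying the kernels and input distributions for which the quadratic threshold holds. It would also be useful to quantify what agents can gain from the transients of a consensus algorithm.

## A Appendix

**Proof of Proposition 3:** The number of bits is $RE\log_2(2S^{2R+2}+1)\le5R^2E\log_2S$. Orthonormality gives $\chi\ge1$ and $\|b\|\le1$. Set

$$\Delta:=S^{-R},\quad v:=\sigma^2+\|f^\perp\|_\mu^2\le2,\quad a_r:=\chi E/n_r,\quad \bar a:=4\chi RE/S\le1/2.$$

Then $a_r\le\bar a$ for all $r$, and $a_R\le3\chi E/S\le3\bar a/4$.

Condition on the earlier rounds. The rounded contributions of group $r$, multiplied by $\Delta$, are independent with mean $b-\hat b^{(r-1)}$. Their average has total variance at most

$$a_r\big(\|b-\hat b^{(r-1)}\|^2+v+\Delta^2\big),$$

and hence second moment at most $11$.

Overflow requires an entry of this average to exceed $S^{R+1}$ in modulus, so it has probability at most $11S^{-2R-2}$. The squared error is always at most $4$, and projection does not increase it. With $d_r:=\mathbb E\|\hat b^{(r)}-b\|^2$, we obtain

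$$d_r\le a_r(d_{r-1}+v+12\Delta^2),\qquad d_0\le1.$$

Therefore $d_R\le a_R(\bar a^{R-1}+2v+24\Delta^2)$. Since $24\Delta^2\le\bar a^{R-1}$, (4) follows.

For the one-round version, sum the rounded entries of $S^R\phi(x_i)\phi(x_i)^T$ and $S^R\phi(x_i)y_i$ separately for each group, with the same modulus. Every agent then replays the recursion locally. Rounding adds variance at most $E\Delta^2$ per agent. The matrix sums never overflow, and the vector sums obey the overflow bound above. The same calculation therefore applies. □

**Preliminaries for the lower bound.** Let $q:=E/4$ and $p:=q/(q-1)$. By (5),

$$4m\le q,\qquad4^B\le e^{6\kappa q}. \tag{A.1}$$

The Chernoff bound for a chi-square variable gives

$$\mathbb P[\|\xi\|>2]\le e^{-E/2}\le e^{-m\kappa}. \tag{A.2}$$

The function $w$ satisfies

$$0<w\le1,\qquad|w'|\le w/m,\qquad|w''|\le w,\qquad\bar w\le2m\big(1+\log(2mS)\big)\le8m^2/C_0. \tag{A.3}$$

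The mean value theorem and the inequality $\cosh(y/m)^m\le e^{|y|}$ also give

$$w(y)^{-m}\le1+e^{1+|y|}/S. \tag{A.4}$$

For a protocol with $r$ rounds, let $G:=G_1\times\dots\times G_r$. For $t\in G$, let $g_i^t(x,y)\in G$ be the list of messages that agent $i$ would send if the earlier sums were those in $t$. This list does not depend on $t_r$. By induction on the rounds,

$$T=t\quad\Longleftrightarrow\quad\sum_{i=1}^Sg_i^t(x_i,y_i)=t. \tag{A.5}$$

We use two published inequalities.

*Sharp Hausdorff–Young inequality* [16]. Let $\hat f(z)=\int_{\mathbb R^E}f(x)e^{-2\pi\mathrm ix^Tz}dx$. For $1<p\le2$ and $1/p+1/q=1$,

$$\|\hat f\|_q\le\big(p^{1/p}/q^{1/q}\big)^{E/2}\|f\|_p. \tag{A.6}$$

*Rényi entropy power inequality* [17, Theorem I.1]. For $\alpha>1$ and a random vector $X\in\mathbb R^E$ with density $f$, let $\mathsf N_\alpha(X):=\|f\|_\alpha^{-2\alpha/(E(\alpha-1))}$. If $X$ and $X'$ are independent and have densities, then

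$$\mathsf N_\alpha(X+X')\ge e^{-1}\alpha^{1/(\alpha-1)}\big(\mathsf N_\alpha(X)+\mathsf N_\alpha(X')\big). \tag{A.7}$$

Below, $\|\cdot\|_{p,x}$ is the $L^p$ norm under $x\sim\mathcal N(0,I_E)$, and $\|\cdot\|_{q,\Gamma}$ is the $L^q$ norm under $\Gamma$.

**Lemma 10** *Let $k\in\{0,2\}$. Let $H(x,y)$ be measurable, and bounded in $y$ for each $x$. Assume that its distributional derivative $\partial_y^kH$ is a bounded measurable function $h(x,y)$. Then, for an absolute constant $C_1$,*

$$\Big\|z\mapsto\mathbb E_x\big[w(x^Tz)\,h(x,x^Tz)\big]\Big\|_{q,\Gamma}\le C_1\Big\|\int w(y)|H(x,y)|\,dy\Big\|_{p,x}. \tag{A.8}$$

**Proof of Lemma 10:** Let $\varphi$ be the standard Gaussian density on $\mathbb R^E$, and define $K_sf(z):=\mathbb E_x[f(x)e^{\mathrm isx^Tz}]$ for $s\ne0$. We have

$$\Gamma\le(E/2\pi)^{E/2},\qquad\|f\varphi\|_p^q\le(2\pi)^{-E/2}\|f\|_{p,x}^q,\qquad p^{q/p}\le e.$$

A change of variables and (A.6) give

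$$\|K_sf\|_{q,\Gamma}^q\le\Big(\frac E{2\pi}\Big)^{E/2}\Big(\frac{2\pi}{|s|}\Big)^E\Big(\frac eq\Big)^{E/2}(2\pi)^{-E/2}\|f\|_{p,x}^q=\Big(\frac{4e}{s^2}\Big)^{E/2}\|f\|_{p,x}^q.$$

Combining this with the trivial bound,

$$\|K_sf\|_{q,\Gamma}\le\min\{1,16e^2s^{-4}\}\,\|f\|_{p,x}. \tag{A.9}$$

Let $f_s(x):=\int w(y)h(x,y)e^{-\mathrm isy}dy$. Integration by parts and (A.3) give

$$|f_s(x)|\le(1+|s|)^2\int w(y)|H(x,y)|\,dy.$$

Convolve $wh$ in $y$ with $\mathcal N(0,\varepsilon^2)$. By Fourier inversion, the function on the left of (A.8) becomes

$$\frac1{2\pi}\int e^{-\varepsilon^2s^2/2}K_sf_s(z)\,ds.$$

Minkowski's inequality and (A.9) prove (A.8) for this function, with

$$C_1:=\frac1{2\pi}\int(1+|s|)^2\min\{1,16e^2s^{-4}\}\,ds<\infty.$$

As $\varepsilon\to0$, the convolutions converge boundedly to $wh$, for every $x$ and almost every $y$. For $x\ne0$, the variable $x^Tz$ has a density when $z\sim\Gamma$. Dominated convergence in $x$ and Fatou's lemma in $z$ complete the proof. □

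**Proof of Proposition 8:** We prove the two inequalities together, with $k=0$ for (16) and $k=2$ for (17). Relabel the agents so that $I=\{1,\dots,n\}$. Write

$$z:=\xi_{r-1},\qquad\mathcal C:=(\omega,\xi_0,\dots,\xi_{r-2},\xi,\tilde\xi).$$

*Step 1: one agent.* Fix $\mathcal C$ and $t\in G$. For $i\in I$, let

$$a_i^t(x,y):=g_i^t\big(x,\;x^TY_{r-1}+\rho^{r-1}y\big),\qquad\psi(x):=(1+|x^T\tilde\xi|)^2e^{(|x^T\xi|+|x^T\tilde\xi|)/m}.$$

Define nonnegative functions on $G$ by

$$\begin{aligned}
P_i(u)&:=\mathbb E_x\big[w(x^Tz)\,\mathbf 1\{a_i^t(x,x^T(z+\theta\xi))=u\}\big],\\
\bar P_i(u)&:=\mathbb E_{x,\epsilon}\big[w(x^Tz)\,\mathbf 1\{a_i^t(x,x^T(z+\theta\xi+\epsilon\theta\tilde\xi))=u\}\big]\quad\text{if }k=2,\\
N_i^t(u)&:=\mathbb E_{x,\zeta}\big[\psi(x)^p\,\mathbf 1\{a_i^t(x,\zeta)=u\}\big].
\end{aligned}$$

If $k=0$, set $\bar P_i:=0$. The function $N_i^t$ does not depend on $z$. We claim that every $F:G\to[0,\infty)$ that does not depend on $z$ satisfies

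$$\Big\|\sum_uF(u)(P_i-\bar P_i)(u)\Big\|_{q,\Gamma}\le C_1\bar w\,\theta^k\Big(\sum_uF(u)^pN_i^t(u)\Big)^{1/p}. \tag{A.10}$$

Let $F_1(x,y):=F(a_i^t(x,y+\theta x^T\xi))$. For $k=0$, take $H:=F_1$. For $k=2$, put $d:=\theta x^T\tilde\xi$ and take

$$H(x,y):=-\frac{d^2}2\int_{-1}^1(1-|s|)F_1(x,y+sd)\,ds.$$

Then

$$\partial_y^2H=F_1(x,y)-\tfrac12F_1(x,y+d)-\tfrac12F_1(x,y-d).$$

In both cases, the left sides of (A.8) and (A.10) coincide. By (A.3), $w(y-y')\le e^{|y'|/m}w(y)$. Hence

$$\int w(y)|H(x,y)|\,dy\le\bar w\,\theta^k\psi(x)\,\mathbb E_\zeta F(a_i^t(x,\zeta)).$$

Lemma 10 and Jensen's inequality give (A.10).

*Step 2: all agents.* Let $*$ denote convolution on $G$. For $J\subseteq I$, let $P_J$, $\bar P_J$ and $N_J^t$ be the convolutions of the corresponding functions over $i\in J$. An empty convolution is the indicator of $0$. Define the pointwise power

$$M_J:=(N_J^t)^{1/p},$$

which does not depend on $z$.

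For nonempty $J$, with $i=\max J$ and $J^-=J\setminus\{i\}$, set

$$Z_J(t,u;z):=\frac{\big|((P_i-\bar P_i)*M_{J^-})(u)\big|}{C_1\bar w\,\theta^kM_J(u)}.$$

Apply (A.10) to $F=M_{J^-}(u-\cdot)$, for which $\sum_{u'}F(u')^pN_i^t(u')=N_J^t(u)$. If $M_J(u)=0$, the numerator vanishes for almost every $z$, and we set $Z_J:=0$. In all cases,

$$\|Z_J(t,u;\cdot)\|_{q,\Gamma}\le1. \tag{A.11}$$

Let $\lambda:=e^{12}C_1\bar w\,\theta^k$ and $\hat Z_J:=Z_J\mathbf 1\{Z_J>e^{12}\}$. For almost every $z$, pointwise on $G$,

$$P_i*M_{J^-}\le\bar P_i*M_{J^-}+\lambda M_J+\lambda M_J\hat Z_J. \tag{A.12}$$

Write $[j]=\{1,\dots,j\}$. Induction on $j$ gives

$$P_{[j]}\le\sum_{J\subseteq[j]}\lambda^{|J|}M_J*\bar P_{[j]\setminus J}+\sum_{\emptyset\ne J\subseteq[j]}\lambda^{|J|}(M_J\hat Z_J)*\bar P_{[\max J]\setminus J}*P_{[j]\setminus[\max J]}. \tag{A.13}$$

Indeed, convolve both sides with $P_{j+1}$. In each term of the first sum, move $P_{j+1}$ next to $M_J$ and apply (A.12). This is the essential use of commutativity: the smoothing estimate is applied only to functions that do not depend on $z$. When $k=0$, only the term $J=[j]$ survives in the first sum.

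*Step 3: probabilistic interpretation.* Let $\mathbb P'_J$ be defined as $\mathbb P_J$, except that active agents with $i>\max J$ keep their original measurements (10). Under either law, set

$$U_J:=\sum_{i\in J}a_i^T(x_i,\zeta_i),\qquad W_J:=N_J^T(U_J)^{-1/q}\prod_{i\in J}\psi(x_i)^p.$$

In $a_i^T$ and $N_J^T$, the superscript means evaluation at $t=T$. Let $\mathcal A$ be the event that $\|z\|$, $\|\xi\|$ and $\|\tilde\xi\|$ are all at most $2$.

Evaluate (A.13), with $j=n$, at the point $t-\sum_{i\notin I}g_i^t(x_i,y_i)$. Multiply by $\mathbf 1_{\mathcal F\cap\mathcal A}$, which is a function of $t$, $\mathcal C$, $z$ and $(x_i)_{i\notin I}$. Then sum over $t$ and take expectations. Using (A.5), $w\le1$ and $M_J=(N_J^t)^{1-1/q}$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal F\cap\mathcal A}\prod_{i\in I}w(x_i^Tz)\Big]\le\sum_J\lambda^{|J|}\mathbb E_J[\mathbf 1_{\mathcal F\cap\mathcal A}W_J]+\sum_{J\ne\emptyset}\lambda^{|J|}\mathbb E'_J\big[\mathbf 1_{\mathcal A}W_J\hat Z_J(T,U_J;z)\big]. \tag{A.14}$$

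For $k=0$, the first sum contains only $J=I$.

*Step 4: moment bounds.* Under either replacement law, and conditionally on $(\mathcal C,z)$, the event $\{T=t,\ U_J=u\}$ has probability at most $N_J^t(u)$, because $\psi\ge1$. Thus $1/N_J^T(U_J)$ has mean at most $|G|^2\le4^B$. Summing the $q$-th power of (A.11) over $(t,u)$ shows that $Z_J(T,U_J;z)^q$ also has mean at most $4^B$.

On $\mathcal A$, the variables $x^T\xi$ and $x^T\tilde\xi$ are Gaussian in $x$ with variance at most $4$. Gaussian moment bounds and $m^{p-1}\le2$ give $\|\psi^p\|_{4m,x}\le C_2m$, with $C_2$ absolute. By (A.1), independence of the inputs and Hölder's inequality, under either law,

$$\|\mathbf 1_{\mathcal A}W_J\|_{2m}\le e^{6\kappa}(C_2m)^{|J|},\qquad\|Z_J(T,U_J;z)\|_{2m}\le e^{6\kappa}. \tag{A.15}$$

Truncating $W_J$ at $e^{7\kappa}(C_2m)^{|J|}$ therefore gives

$$\mathbb E_J[\mathbf 1_{\mathcal F\cap\mathcal A}W_J]\le(C_2m)^{|J|}\big(e^{7\kappa}\mathbb P_J[\mathcal F]+e^{6\kappa}e^{-m\kappa}\big). \tag{A.16}$$

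*Step 5: the earlier rounds.* Under $\mathbb P'_J$, the first $r-1$ rounds form an experiment of order $r-1$ and scale $\rho^{r-1}$, with hidden vector $z$. It is specified as follows.

- Its seed consists of $\omega$, $\xi$, $\tilde\xi$ and all the $\epsilon_i$ and $\zeta_i$.
- Its active agents are those in $I\setminus J$ and the formerly inactive agents of level $r$.
- The agents in $J$ have level $r-1$, and the remaining agents keep their levels.

All additional shifts of the measurements can be computed locally from the seed, so they are absorbed into the message maps.

The view of this experiment contains $\mathcal C$, $T_1,\dots,T_{r-1}$ and $(x_i,\zeta_i)_{i\in J}$. Since $a_i^t$ does not depend on $t_r$, this view determines $U_J$ and the function $Z_J(T,U_J;\cdot)$. By (A.11), the set where that function exceeds $e^{12}$ has $\Gamma$-measure at most $e^{-12q}=e^{-3E}$. Definition (11) gives

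$$\mathbb P'_J\big[Z_J(T,U_J;z)>e^{12}\big]\le\delta_{r-1}.$$

By Hölder's inequality and (A.15),

$$\mathbb E'_J\big[\mathbf 1_{\mathcal A}W_J\hat Z_J(T,U_J;z)\big]\le(C_2m)^{|J|}e^{12\kappa}\delta_{r-1}^{\,1-1/m}. \tag{A.17}$$

*Step 6: removal of the weights.* If $\|z\|\le2$, then (A.4) gives $\mathbb E_x\,w(x^Tz)^{-m}\le1+2e^3/S$. By Markov's inequality,

$$\mathbb P\Big[\mathcal A,\ \prod_{i\in I}w(x_i^Tz)<e^{-\kappa}\Big]\le e^{41}e^{-m\kappa}.$$

Together with (A.2), this yields

$$\mathbb P[\mathcal F]\le(3+e^{41})e^{-m\kappa}+e^\kappa\,\mathbb E\Big[\mathbf 1_{\mathcal F\cap\mathcal A}\prod_{i\in I}w(x_i^Tz)\Big]. \tag{A.18}$$

The constants $C_1$ and $C_2$ do not depend on $C_0$. Taking $C_0\ge8e^{12}C_1C_2$, we get $\lambda C_2m\le m^3\theta^k$ from (A.3). Substituting (A.14), (A.16) and (A.17) into (A.18) proves (16) and (17). □

**Proof of Proposition 9:** Fix $r$, and put $\eta:=\eta_r$ and $\alpha:=m/(m-1)$.

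*Step 1: a measure of concentration.* With Lebesgue norms on $\mathbb R^E$, define

$$\|f\|_*:=\inf\left\{\frac{\|f_1\|_\alpha}{\|\Gamma\|_\alpha}+\frac{\|f_2\|_1}{\eta}\ :\ f=f_1+f_2\right\}.$$

This norm is monotone on nonnegative functions. For $f\ge0$, the infimum can be restricted to $f_1,f_2\ge0$. Also, $\|\Gamma\|_*\le1$ and $\|f\|_*\le\|f\|_1/\eta$.

For probability densities $f$ and $f'$, let $f\star f'$ be the density of $(X+X')/\sqrt2$, where $X\sim f$ and $X'\sim f'$ are independent. Extend $\star$ bilinearly. The constant in (A.7) is at least $e^{-1/m}$. By the arithmetic–geometric mean inequality,

$$\|f\star f'\|_\alpha\le e^{\kappa/2}\big(\|f\|_\alpha\|f'\|_\alpha\big)^{1/2}.$$

By homogeneity, this also holds for nonnegative functions of mass at most one.

Now decompose two probability densities into nonnegative parts, $f=f_1+f_2$ and $f'=f'_1+f'_2$. The nonnegative remainder $f\star f'-f_1\star f'_1$ has mass at most $\|f_2\|_1+\|f'_2\|_1$. It follows that

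$$\|f\star f'\|_*\le e^{\kappa/2}\big(\|f\|_*+\|f'\|_*\big). \tag{A.19}$$

For a law $\mathbb P$ of $(V,\xi)$, let $\Phi(\mathbb P):=\mathbb E\|f_V\|_*$, where $f_V$ is the conditional density of $\xi$ given $V$. Equivalently,

$$\Phi(\mathbb P)=\int\|f(v,\cdot)\|_*\,Q(dv).$$

Here $Q$ is the law of $(\omega,\xi_0,\dots,\xi_{r-1},(x_i)_{i\notin I})$ times counting measure on $G$, and $f$ is the joint density with respect to $Q(dv)\,d\xi$. The same $Q$ serves for every $\mathbb P_J$.

Suppose that $\mathbb P[\mathcal F]\le\sum_Jc_J\mathbb P_J[\mathcal F]+c'\eta$ for all events $\mathcal F$, with nonnegative coefficients. Then the positive part of $\mathbb P-\sum_Jc_J\mathbb P_J$ has mass at most $c'\eta$. Monotonicity and the triangle inequality give

$$\Phi(\mathbb P)\le\sum_Jc_J\Phi(\mathbb P_J)+c'. \tag{A.20}$$

*Step 2: induction over the scales.* Let $\beta_\ell:=(\ell+1)m^32^{-\ell}$. We claim that every experiment of order $r$, with $n$ active agents and scale $\tau=2^{-\ell/2}\rho^{r-1}$, satisfies

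$$\Phi(\mathbb P)\le e^{10(\ell+1)\kappa}(1+\beta_\ell)^n. \tag{A.21}$$

Under $\mathbb P_I$ the view is independent of $\xi$, so $\Phi(\mathbb P_I)\le1$. The case $\ell=0$ thus follows from (16) and (A.20).

Let $\ell\ge1$. Work under $\mathbb P_J$ and fix the signs. Define

$$I_\pm:=\{i\in I\setminus J:\epsilon_i=\pm1\},\qquad\xi_\pm:=(\xi\pm\tilde\xi)/\sqrt2.$$

The vectors $\xi_+$ and $\xi_-$ are independent with law $\Gamma$, and $\xi=(\xi_++\xi_-)/\sqrt2$. The agents in $I_\pm$ measure the parameter $Y_r+\sqrt2\,\tau\xi_\pm$.

Let $A_\pm\in G$ be the sum of the messages of the agents in $I_\pm$. Let $V^*$ consist of $V$, $A_+$, $A_-$ and $(x_i,\zeta_i)_{i\in J}$. By (A.5), once the other components of $V^*$ are fixed, specifying $(T,A_+,A_-)=(t,a_+,a_-)$ imposes the two separate constraints

$$\sum_{i\in I_+}g_i^t(x_i,y_i)=a_+,\qquad\sum_{i\in I_-}g_i^t(x_i,y_i)=a_-.$$

Hence $(\xi_+,(x_i)_{i\in I_+})$ and $(\xi_-,(x_i)_{i\in I_-})$ are conditionally independent given $V^*$. If $f_\pm$ are the conditional densities of $\xi_\pm$, that of $\xi$ is $f_+\star f_-$.

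By conditional independence, $f_+$ is unchanged if we also reveal $\xi_-$ and $(x_i)_{i\in I_-}$. The information then revealed is exactly the view of an experiment of order $r$ and scale $\sqrt2\,\tau$, with hidden vector $\xi_+$:

- The active set is $I_+$.
- The agents in $I_-$ have level $r$, those in $J$ have level $r-1$, and the other agents keep their levels.
- The seed is $(\omega,\xi_-,(\zeta_i)_{i\in J})$, and the shifts computed from it are absorbed into the message maps.

The sums $A_\pm$ are functions of this view. The induction hypothesis therefore gives

$$\mathbb E\|f_+\|_*\le e^{10\ell\kappa}(1+\beta_{\ell-1})^{|I_+|},$$

and the analogous bound holds for $f_-$.

By convexity of the norm, revealing more information cannot decrease $\Phi$. Applying (A.19) and averaging over the signs, we get

$$\Phi(\mathbb P_J)\le2e^{\kappa/2}e^{10\ell\kappa}(1+\beta_{\ell-1}/2)^{n-|J|}.$$

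Now use (17) with $\theta^2=2^{-\ell}$, together with (A.20) and the binomial theorem:

$$\Phi(\mathbb P)\le\big(2e^{17\kappa/2}e^{10\ell\kappa}+1\big)\big(1+\beta_{\ell-1}/2+m^32^{-\ell}\big)^n.$$

Since $\kappa\ge1$ and $\beta_{\ell-1}/2+m^32^{-\ell}=\beta_\ell$, this proves (A.21).

*Step 3: small sets.* At $\ell=L$ the scale is $\rho^r$, and $S\beta_L\le(L+1)\kappa$. Thus $\Phi(\mathbb P)\le e^{11(L+1)\kappa}$.

Let $\Gamma(\Omega)\le e^{-3E}$, and let $\Omega'$ be the part of $\Omega$ inside the ball of radius $2$. On this ball $\Gamma\ge\Gamma(0)e^{-2E}$, so $\operatorname{vol}(\Omega')\le e^{-E}/\Gamma(0)$. Since $\|\Gamma\|_\alpha\le\Gamma(0)^{1/m}$,

$$\|\Gamma\|_\alpha\operatorname{vol}(\Omega')^{1/m}\le e^{-m\kappa}\le\eta.$$

Hölder's inequality gives $\int_{\Omega'}f\le\eta\|f\|_*$ for every density $f$. Apply this to $f_V$ and $\Omega(V)$, take expectations and add (A.2). The result is (18). □

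**Proof of Theorem 4:** Suppose that $\delta_{r-1}\le e^{-a\kappa}$ for some $0\le a\le m$. By (15) and (18),

$$\delta_r\le e^{-(a-D)\kappa},\qquad D:=11(L+1)+45.$$

Conditions (5) give $2^L\le2m^5S/E\le2S^{5/2}$ and $S\ge256$. Therefore $L+1\le5\log S$ and $D\le64\log S$. Taking $C_0\ge128$ ensures $RD\le m/2$. Starting from $\delta_0\le e^{-m\kappa}$, induction yields

$$\delta_R\le e^{-m\kappa/2}=e^{-E/(2m)}. \tag{A.22}$$

Now take any protocol for the spherical scenario. Let $b^*:=Y_R+\rho^R\xi$. An agent holding a Gaussian input $x_i$ and the noiseless measurement $x_i^Tb^*$ can form

$$\left(\frac{\sqrt E\,x_i}{\|x_i\|},\ \ \frac{\sqrt E\,x_i^Tb^*}{3\|x_i\|}+\nu_i\right),$$

with $\nu_i$ drawn from an enlarged seed. This is a spherical measurement with parameter $b=b^*/3$. Running the protocol on these pairs defines an experiment of order $R$ and scale $\rho^R$, with all agents active.

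The event $\|\hat b-b\|\le e^{-7/2}\rho^R/3$ says that $\xi$ lies in a ball of radius $e^{-7/2}$ determined by the view. The unit ball has volume at most $(2\pi e/E)^{E/2}$, so this ball has $\Gamma$-measure at most $e^{-3E}$. By (A.22), the event has probability at most $e^{-E/(2m)}$.

Since $\rho^2\le1/2$, the Gaussian vector $b^*$ has covariance at most $2I_E/E$. By (A.2), $\|b\|\le1$ with probability at least $1/2$. Conditioning on this, we find a fixed $b$ in the unit ball for which the event has probability at most $2e^{-E/(2m)}$. Finally, $\rho^2\ge E/(2m^5S)$ and $e^{-7}/9\ge10^{-4}$, which proves (6). □

**Proof of Corollaries 5 and 6:** The upper bound in (7) is Proposition 3 with $\chi=1$ and $f^\perp=0$. The hypotheses of Corollary 5 imply (5), and the probability in (6) is at least $1/2$. This gives the second term of the lower bound.

For the first term, assume $\sigma>0$ and use Assouad's argument [18]. Draw $b$ uniformly from $\{\pm\sigma/(2\sqrt S)\}^E$, which lies in the unit ball. For two vertices that differ in one coordinate, the laws of the full data have relative entropy $1/2$. Their total variation distance is therefore at most $1/2$. Any estimator, including a centralized one, thus gets each sign wrong with probability at least $1/4$, and has risk at least $\sigma^2E/(16S)$. This proves (7).

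In the regime of Corollary 6, the hypotheses of Corollary 5 hold for large $E$, and $m=E^{o(1)}$. This gives (8). If $Rs\ge a+s$, the upper bound in (7) is $O(\sigma^2E/S)$. Otherwise, the ratio of the lower bound to $\sigma^2E/S$ tends to infinity. □
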